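# How Many Sub-Rewards Make Exploration Unnecessary? Dimension Thresholds for Generalized Global Bandits

Claude

*Autonomous unpublished manuscript*

***Abstract*—In a generalized global bandit, all arms depend on one unknown parameter in $\mathbb{R}^d$, and each play reveals $J$ noisy sub-rewards. Existing guarantees for greedy play in this model require monotone or otherwise invertible sub-rewards. We drop this requirement and classify almost every smooth model, for all $d$ and $J$. If $J<d$, greedy least squares has linear regret on an open set of parameters. If $J\ge d+1$, its regret is bounded at almost every parameter and, for analytic models, sublinear at all of them. This includes parameters that admit a decoy, which in finite model classes forces linear regret. At a typical decoy the regret is $T/(\ln T)^{\sin\varphi+o(1)}$, where $\varphi$ is the angle at which the surface of mean observations crosses itself. The Bayesian regret of greedy play can be of order $\sqrt T$, up to logarithms, when $J=d+1$, and it has the optimal order once $J\ge d+2$. The best Bayesian regret over all policies is $\Theta(\ln^2T)$ for $J<d$ and $\Theta(\ln T)$ for $J\ge d$.**

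***Index Terms*—Multi-armed bandit, greedy policy, Bayesian regret, transversality, law of the iterated logarithm.**

## I. Introduction

A small base station that tunes its own transmit power pays for every experiment with degraded service. It would prefer to be *greedy*: fit a model to the measurements so far, and use the power level that is best under the fit. Shen, Zhou, Tekin and van der Schaar [1] showed that this can be enough. In their generalized global bandit (GGB), the reward is a weighted sum of separately observed sub-rewards, such as coverage and leakage, each a known function of a shared parameter. Their greedy policies have bounded regret.

That analysis needs each arm to determine the parameter on its own. For one unknown, every sub-reward is assumed monotone. For two unknowns, the level curves of any two sub-rewards are assumed to meet exactly once. The paper identifies the complete removal of monotonicity as difficult, and leaves higher dimensions unanalyzed. A designer with a realistic model therefore cannot tell whether exploration is needed, or how much extra feedback would replace it.

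We show that, for almost every smooth model, the answer is governed by the number $d$ of unknowns and the number $J$ of sub-rewards. The one other relevant feature is whether the model has a *decoy* [4]: a false parameter that recommends a wrong arm and predicts that arm's observations correctly. Table I gives the classification.

**TABLE I.** Regret in almost every model with no universally optimal arm. The three middle columns assume that a decoy exists. Otherwise the last column applies.

| | $J<d$ | $J=d$ | $J=d+1$ | $d+2\le J\le 2d$ | $J\ge 2d+1$ |
|---|---|---|---|---|---|
| Decoys | always | possible | possible | possible | never |
| Greedy, fixed parameter | linear on an open set | linear on an open set | bounded a.e. | bounded a.e. | always bounded |
| Greedy, Bayesian | $T$ | $T$ | $\sqrt T$ up to logs | $\ln T$ | $\ln T$ |
| Best policy, Bayesian | $\ln^2T$ | $\ln T$ | $\ln T$ | $\ln T$ | $\ln T$ |

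Our contributions are the following.

- We establish Table I with no assumption on the shape of the sub-rewards. For bounded regret almost everywhere, an invertibility assumption matters only when $J=d$.
- We show that, when $J>d$, observation noise alone frees the greedy policy from a decoy, and we compute the exponent of the escape. The known dichotomy between logarithmic and linear regret for finite classes [4] therefore fails for smooth classes.
- We determine the optimal order of Bayesian regret, using a new policy that attains $O(\ln T)$ even when decoys exist.

Section II reviews earlier work. Section III contains the model, the policies and all proofs. Section IV returns to coverage optimization, and Section V concludes.

## II. Related Work

### A. Global and Structured Bandits

Greedy play has logarithmic Bayesian regret when rewards are linear [3] or bi-Lipschitz [2] in a scalar parameter. For unrelated arms, the optimal order is $\ln^2T$ [5]. Theorem 4 locates the transition between these rates.

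For general structures, the optimal coefficient of $\ln T$ at a fixed parameter is studied in [7], [8], and bounded regret is obtained by deliberate exploration in [6], [9]. These results do not give the Bayesian order, which depends on parameters with a small gap $\Delta$. For example, the bound of order $\Delta^{-1}\ln(1/\Delta)$ in [6] integrates to $\ln^2T$.

### B. Greedy Policies and Incomplete Learning

Adaptive control has long recognized that a fitted model can confirm itself [10], [11]. The closest work is that of Slivkins, Xu and Zuo [4]. For finite classes, they prove that greedy regret is linear if a decoy exists and $O(\ln T)$ otherwise. For infinite classes they give a partial characterization, whose negative part places the decoy in the interior of the class. Our trapping argument for $J\le d$ adapts theirs. For $J>d$ we reach the opposite conclusion.

Bounded regret of greedy maximum likelihood under deterministic feedback is studied in [12]. Random contexts can also replace exploration [13], [14]. Our model has no contexts.

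### C. Generic Identifiability

A typical smooth map from $\mathbb{R}^d$ to $\mathbb{R}^J$ is injective if $J>2d$, and injective off a null set if $J>d$. These facts go back to Whitney. They are used in time series analysis [15], economics [17] and system identification [18], and our notion of "almost every model" is prevalence [16]. The bounded-regret entries of Table I follow readily from such counts. The escape exponent and the Bayesian rates need further arguments.

The escape analysis draws on the tangent-space expansion of likelihood ratios [19], and on the role of the iterated logarithm in model selection [20]. The form of the threshold in Algorithm 2 follows [5], [25].

## III. Generic Global Bandits and Their Regret

### A. The Baseline Formulation

There are $K\ge2$ arms. The unknown parameter $\theta_*$ lies in the closed unit ball $\Theta\subset\mathbb{R}^d$. A *model* $F$ consists of known $C^\infty$ maps $F_k:\mathbb{R}^d\to\mathbb{R}^J$, one per arm, which list the mean sub-rewards. The $n$th play of arm $k$ reveals $F_k(\theta_*)+\xi_{k,n}$, where the $\xi_{k,n}$ are independent standard Gaussian vectors. The mean reward is $\mu_k=\langle\alpha,F_k\rangle$ for a known unit vector $\alpha$. If $I_t$ is the arm played in slot $t$, the regret is
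$$\mathsf{Reg}(T,\theta_*)=\mathbb{E}\sum_{t\le T}\Big(\max_k\mu_k(\theta_*)-\mu_{I_t}(\theta_*)\Big).$$
The Bayesian regret $\mathsf{BReg}(T)$ is its average under a prior density bounded above and away from zero on $\Theta$. Write
$$g_{ab}=\mu_a-\mu_b,\qquad G_a=\min_{b\ne a}g_{ab},\qquad \Theta_a=\{\theta\in\Theta:G_a(\theta)\ge0\}.$$
The model is *nontrivial* if no $\Theta_a$ equals $\Theta$. A *decoy* is a triple $(a,\theta,\theta')$ with $\theta,\theta'\in\Theta$ and
$$F_a(\theta)=F_a(\theta'),\qquad G_a(\theta)<0\le G_a(\theta').$$
It is *strict* if both points are interior and $G_a(\theta')>0$.

Positive constants $c,C$ may depend on the model and the prior, and may change from line to line. Put
$$S_{k,n}=\sum_{i\le n}\xi_{k,i},\qquad Y_{k,n}=\frac{\|S_{k,n}\|^2}{n},\qquad U_t=\frac1{\sqrt t}\sum_k\max_{n\le t}\|S_{k,n}\|.$$
Doob's inequality, applied to $\exp(\|S_{k,n}\|^2/4m)$, gives
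$$\Pr\Big\{\max_{n\le m}\|S_{k,n}\|^2\ge my\Big\}\le 2^{J/2}e^{-y/4},\qquad \Pr\{U_t\ge y\}\le Ce^{-cy^2}. \tag{1}$$

We use two further standard facts.

- The law of the iterated logarithm (LIL) [23]: almost surely, $S_{k,n}/\sqrt{2n\ln\ln n}$ is bounded and its set of limit points is the closed unit ball.
- The Bretagnolle–Huber inequality with the divergence decomposition [24, Ch. 14–15]: if $N_k$ counts the plays of arm $k$ in the first $t$ slots, and $E$ is an event determined by those slots, then
$$\Pr\nolimits_\theta(E)+\Pr\nolimits_{\theta'}(E^c)\ge\tfrac12\exp\Big(-\tfrac12\sum_k\mathbb{E}_\theta[N_k]\,\|F_k(\theta)-F_k(\theta')\|^2\Big). \tag{2}$$

### B. Regular Models

For a smooth map $f$ on $\mathbb{R}^d$, define the divided difference
$$\partial f(\theta,u,h)=\int_0^1Df(\theta+shu)\,u\,ds .$$
It is smooth on $M=\mathbb{R}^d\times\mathbb{S}^{d-1}\times\mathbb{R}$, and equals $(f(\theta+hu)-f(\theta))/h$ for $h\neq0$. Let $M_0=M\cap\{h=0\}$. A list of maps on a manifold is *regular* if $0$ is a regular value of every map formed from a sublist.

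*Definition 1:* A model is *regular* if the following hold for all arms $k$ and $a$.

- **(R1)** The list $\partial F_k$, $g_{ab}(\theta)$ $(b\ne a)$ is regular on $M$, on $M_0$, and on $M_0\cap\{\|\theta\|=1\}$. For each $b\neq a$, the list $\partial F_a,\ \partial g_{ab},\ g_{ab}(\theta)$ is regular on $M$.
- **(R2)** The list $F_a(\theta)-F_a(\theta')$, $g_{ab}(\theta)$, $g_{ab}(\theta')$ $(b\ne a)$ is regular on $\{\theta\ne\theta'\}$, also when one or both points are confined to the unit sphere. Hence
$$Z_a=\{(\theta,\theta'):\theta\ne\theta',\ F_a(\theta)=F_a(\theta')\}$$
is empty or a manifold of dimension $2d-J$.
- **(R3)** $DF_a$ has full rank at both points of almost every pair in $Z_a$. For $b\ne a$, $D(g_{ab},F_a)$ has full rank at almost every point of the hypersurface $\{g_{ab}=0\}$.
- **(R4)** If $J>d$, the sets $Z_1,\dots,Z_K$ are disjoint. For almost every pair in $Z_a$, neither of its points forms a pair in $Z_k$ with a third point.

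*Theorem 1:* Let $F^0$ be any model.

1. The model $F^0+q$ is regular for Lebesgue-almost every $K$-tuple $q$ of polynomial maps of degree at most two.
2. A regular nontrivial model has a decoy if $J<d$, and has none if $J>2d$.
3. For $d\le J\le2d$, there are nontrivial models of both kinds that keep their kind under all $C^1$-small perturbations.

We first record three consequences of regularity.

*Lemma 1:* Let $\Psi_1,\dots,\Psi_n$ be a regular list, with $\Psi_i$ valued in $\mathbb{R}^{p_i}$. Within a fixed compact set, $\{\|\Psi_i\|\le\eta_i\ \forall i\}$ has volume at most $C\prod_i\eta_i^{p_i}$.

*Proof:* Near any point, the maps that vanish there form part of a coordinate system. The others are bounded away from zero, so the set is locally empty unless their $\eta_i$ are at least $c$. Take a finite cover. ■

*Lemma 2:* A regular model either has a strict decoy, or admits $m>0$ such that for all $k$ and $\theta,\theta'\in\Theta$,
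$$G_k(\theta)G_k(\theta')\le m\ \Longrightarrow\ \|F_k(\theta)-F_k(\theta')\|\ge m\|\theta-\theta'\|. \tag{3}$$
In the second case it has no decoy.

*Proof:* Consider the continuous functions $\|\partial F_k\|+(G_k(\theta)G_k(\theta+hu))_+$ on the compact set $\{h\ge0,\ \theta\in\Theta,\ \theta+hu\in\Theta\}$. If none vanishes, all are at least some $2m>0$, which gives (3). Otherwise the function of some arm $a$ has a zero.

Suppose $h=0$ at this zero. Then $G_a(\theta)=0$. Let $B$ be the set of other arms tied with $a$. By (R1), the map $(\partial F_a,(g_{ab}(\theta))_{b\in B},h)$, with $\|\theta\|^2$ appended if $\|\theta\|=1$, is a submersion there. Keeping $\partial F_a=0$ and keeping the ties, we can move $\theta$ to the interior and then make $h$ slightly positive. So we may assume $h>0$.

We now have $(\theta,\theta')\in Z_a\cap\Theta^2$, labeled so that $G_a(\theta)\le0\le G_a(\theta')$. By (R2), a small move within $Z_a$ makes every vanishing $g_{ab}(\theta)$ negative, every vanishing $g_{ab}(\theta')$ positive, and both points interior. The result is a strict decoy. ■

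*Lemma 3:* A regular nontrivial model has an interior point at which exactly two arms $a,b$ are optimal and $\nabla g_{ab}\neq0$. If $J<d$, the point can be chosen so that $(g_{ab},F_a)$ is a submersion there.

*Proof:* Since $\Theta$ is connected, some point has at least two optimal arms. By (R1) we can move it to the interior and break all ties but one. By (R3) we can then move it along $\{g_{ab}=0\}$ to a point of full rank. ■

*Proof of Theorem 1:* We use the parametric transversality theorem [21, Ch. 2]. If $\Psi(x,q)$ is a smooth submersion and $\mathcal S$ is a submanifold of its target, then $\Psi(\cdot,q)$ is transverse to $\mathcal S$ for almost every $q$. The preimage of $\mathcal S$ is then empty or a manifold of the same codimension as $\mathcal S$.

Separately for each arm, a polynomial of degree at most two can take arbitrary prescribed data of each of these kinds:

- its value at $\theta$, and its divided difference at $(\theta,u,h)$;
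- its values at two distinct points, and its derivative at one of them;
- its values at three distinct points.

Hence each map in (R1) and (R2) is, at each point, a surjective affine function of $q$. Taking $\mathcal S=\{0\}$ gives these conditions.

For (R3), apply the theorem to $(F_a(\theta)-F_a(\theta'),DF_a(\theta'))$ and to $(g_{ab},D(g_{ab},F_a))$. Take $\mathcal S$ to be $\{0\}$ times the matrices of a fixed deficient rank. The preimages have smaller dimension than $Z_a$ and $\{g_{ab}=0\}$, respectively. The symmetry of $Z_a$ handles the other point of the pair.

For (R4), the set $Z_a\cap Z_k$ with $k\ne a$ is cut out by $2J>2d$ transverse equations, so it is empty. The distinct triples with $(\theta,\theta')\in Z_a$ and $(\theta',\theta'')\in Z_k$ form a manifold of dimension $3d-2J<2d-J$, whose image in $Z_a$ is null. This proves part 1.

If $J>2d$, every $Z_a$ is empty. If $J<d$, complete $(g_{ab},F_a)$ from Lemma 3 to a coordinate system. Two points that differ only in the sign of the coordinate $g_{ab}$ give a decoy. This proves part 2.

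For part 3, take two arms. If $F_1=-F_2$ is an injective linear map with $\mu_1\not\equiv0$, small perturbations stay injective on $\Theta$ and have no decoy. For the other kind, fix interior points $x\ne y$. Choose $F_1$ with $F_1(x)=F_1(y)=0$ such that the ranges of $DF_1(x)$ and $DF_1(y)$ together span $\mathbb{R}^J$. Choose $F_2$ with $\mu_2(x)=1$ and $\mu_2(y)=-1$. The decoy $(1,x,y)$ persists by the implicit function theorem. ■

### C. Greedy Play in Any Dimension

*1) Model and Algorithm:* After $t$ slots, let $N_k$ and $\bar X_k$ be the play count and sample mean of arm $k$, and put $S_k=S_{k,N_k}$. Define
$$L_t(\theta)=\sum_kN_k\|\bar X_k-F_k(\theta)\|^2 .$$

> **Algorithm 1: The greedy policy.** Play each arm once. At each update time $t$, choose $\hat\theta_t\in\arg\min_\Theta L_t$ and select an arm that is optimal at $\hat\theta_t$. Play it until the next update. The *plain* version updates at every $t\ge K$. The *block* version updates at $t=K,2K,4K,\dots$ Ties are broken by any measurable rule.

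Write $D_k(\theta)=F_k(\theta)-F_k(\theta_*)$ and $D_k=D_k(\hat\theta_t)$. The inequality $L_t(\hat\theta_t)\le L_t(\theta_*)$ reads
$$\sum_kN_k\|D_k\|^2\le2\sum_k\langle D_k,S_k\rangle. \tag{4}$$
By Cauchy–Schwarz and the Lipschitz property, this implies
$$\sum_kN_k\|D_k\|^2\le\min\Big\{4\sum_kY_{k,N_k},\ \ C\|\hat\theta_t-\theta_*\|\sqrt t\,U_t\Big\}. \tag{5}$$
A *mistake* is the selection of a suboptimal arm. The gap of the selected arm is always at most $C\|\hat\theta_t-\theta_*\|$.

*2) Regret Analysis:*

*Theorem 2:* In a regular model, both versions of Algorithm 1 satisfy the following.

1. If there is no decoy, the regret is bounded at every $\theta_*$, the worst-case regret is $O(\sqrt T)$, and $\mathsf{BReg}(T)=O(\ln T)$.
2. If there is a decoy and $J\le d$, the regret is linear on a nonempty open set, and so is the Bayesian regret. Moreover, no policy has bounded regret at almost every $\theta_*$.
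3. If $J\ge d+1$, the regret is bounded outside a set of Hausdorff dimension at most $2d-J<d$.
4. $\mathsf{BReg}(T)=O(\sqrt T)$ if $J=d+1$, and $\mathsf{BReg}(T)=O(\ln T)$ if $J\ge d+2$.

Call a tuple $w=(w_k)$ of vectors in $\mathbb{R}^J$ *admissible* if it satisfies (4) in place of $(D_k)$. If $w$ is admissible, so is $\lambda w$ for $0\le\lambda\le1$.

*Lemma 4:* For a fixed tuple $v$, the probability that some admissible $w$ has $\max_k\|w_k-v_k\|\le t^{-1/2}$ is at most $C\exp(-ct\min_k\|v_k\|^2)$.

*Proof:* Let $V=\sum_kN_k\|v_k\|^2$, $A=\sum_k\langle v_k,S_k\rangle$ and $x=t\min_k\|v_k\|^2\le V$. If such a $w$ exists, then $V/2-1\le2A+2U_t$. Hence $(A-V/8)+U_t\ge x/8-1/2$. The variable $\exp(A/4-V/32)$ is the value of a martingale of mean one, so $\Pr\{A-V/8\ge y\}\le e^{-y/4}$. Combine this with (1). ■

*Proof of Theorem 2:*

*Part 1.* Lemma 2 gives (3). Let $\eta=m/(1+\max_{k,\Theta}|G_k|)$. Call arm $k$ *good* if $G_k(\theta_*)\ge-\eta$, and *bad* otherwise.

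At a mistake, every good arm satisfies $G_k(\theta_*)G_k(\hat\theta_t)\le m$. Indeed, if $G_k(\theta_*)>0$ then $G_k(\hat\theta_t)\le0$, and otherwise $|G_k(\theta_*)|\le\eta$. So $\|D_k\|\ge m\|\hat\theta_t-\theta_*\|$ for all good $k$. Also, whenever a bad arm $k$ is selected, $G_k$ differs by at least $\eta$ at the two points, and (3) gives $\|D_k\|\ge c$.

For $t$ larger than a constant, either the good arms have at least $ct$ plays, or some bad arm was selected when it already had $ct$ plays. This is clear for the plain version. For the block version, one of the last $K$ blocks uses a good arm, or two of them use the same bad arm.

In the first case, (5) shows that a mistake at time $t$ implies
$$\|\hat\theta_t-\theta_*\|\le CU_t/\sqrt t .$$
In the second case, (5) at the earlier selection gives $U_t\ge c\sqrt t$, and the same bound holds trivially. By (1), an arm with gap $\Delta>0$ is selected at time $t$ with probability at most
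$$Ce^{-ct\Delta^2}, \tag{6}$$
uniformly in $\theta_*$. It therefore contributes at most $C\min\{T\Delta,1/\Delta\}$ to the regret. The first two claims follow. The third follows because $\mathrm{vol}\{|g_{ab}|\le\varepsilon\}\le C\varepsilon$ by Lemma 1.

*Part 2.* The strict decoys of an arm $a$ form an open subset of $Z_a$. By Lemma 2 and (R3), there is one, $(a,\theta_0,\theta_0')$, at whose two points $F_a$ is a submersion. Every $\theta_*$ near $\theta_0$ then has a strict decoy $(a,\theta_*,\theta')$ with $\theta'$ near $\theta_0'$.

Fix a small $\delta>0$. Consider the event that $\|S_{a,n}\|\le\delta n$ for all $n$, and that the first observation of each $b\ne a$ lies within $\delta$ of $F_b(\theta')$. It has positive probability: the strong law controls the noise after some index $n_0$, and the first $n_0$ noise vectors are independently small with positive probability.

On this event, as long as only $a$ has been replayed, some $x$ within $C\delta$ of $\theta'$ satisfies $F_a(x)=\bar X_a$. Hence $L_t(\hat\theta_t)\le C\delta^2$, and $\|F_k(\hat\theta_t)-F_k(\theta')\|\le C\delta$ for every $k$. So $a$ is selected again, and by induction forever. The regret at $\theta_*$ is linear, and Fatou's lemma gives the Bayesian claim.

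Now suppose that some policy has bounded regret almost everywhere. By Fubini's theorem in submersion coordinates, almost every value near $F_a(\theta_0)$ is attained at points of bounded regret near both $\theta_0$ and $\theta_0'$. Call two such points $\theta$ and $\theta'$. Under $\theta'$, arms other than $a$ have a bounded expected number of plays. So (2) gives
$$\Pr\nolimits_{\theta'}\{N_a\le T/2\}+\Pr\nolimits_\theta\{N_a>T/2\}\ge c .$$
Both terms are $O(1/T)$, a contradiction.

*Part 3.* Exclude the projections of $Z_1,\dots,Z_K$, which have dimension at most $2d-J$. For any other $\theta_*$, the union of the sets $\Theta_b$ over suboptimal $b$ is compact, and no $D_k(\cdot)$ vanishes on it. By (5), a mistake at time $t$ forces $U_t\ge c(\theta_*)\sqrt t$. By (1), this has exponentially small probability.

*Part 4.* Mistakes with $\|\hat\theta_t-\theta_*\|\le t^{-1/2}$ require $|g_{ab}(\theta_*)|\le Ct^{-1/2}$ for some $a\ne b$. Under the prior they have probability $O(t^{-1/2})$ and cost $O(1/t)$ per slot.

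For the other mistakes, fix $r=2^it^{-1/2}\le2$ with $i\ge0$, and put $\rho=1/(r\sqrt t)\le1$. Suppose that $\hat\theta_t=\theta_*+hu$ with $r\le h\le2r$. Then $r\,\partial F(\theta_*,u,h)$ is admissible. It lies within $t^{-1/2}$ of $r\,\partial F(\theta_*,u',h')$ for every $(u',h')$ within distance $c\rho$ of $(u,h)$. Those points of $\mathbb{S}^{d-1}\times[r,2r]$ have measure at least $c\rho^{d-1}\min\{\rho,r\}$. By Markov's inequality and Lemma 4,
$$\Pr\{r\le\|\hat\theta_t-\theta_*\|\le2r\}\le\frac{C}{\rho^{d-1}\min\{\rho,r\}}\sum_k\int_{\mathbb{S}^{d-1}\times[r,2r]}e^{-c\|\partial F_k(\theta_*,u,h)\|^2/\rho^2}\,du\,dh .$$

A mistake at this distance also requires $|g_{ab}(\theta_*)|\le Cr$ for some $a\ne b$. By (R1), the list $\partial F_k,\ g_{ab}(\theta),\ h$ is regular on $M$. Lemma 1 therefore bounds the integral of the exponential over $\{\theta\in\Theta,\ |g_{ab}(\theta)|\le Cr,\ |h|\le2r\}$ by $Cr^2\rho^J$. Under the prior, a mistake at this distance thus has probability
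$$p_t(r)\le C\big(r^2\rho^{J-d}+r\rho^{J-d+1}\big). \tag{7}$$

The Bayesian regret per slot is at most $C/t+C\sum_rr\,p_t(r)$. For $J=d+1$, the sum is at most $C\sum_r(r^2t^{-1/2}+t^{-1})=O(t^{-1/2})$. For $J\ge d+2$, it is at most $C\sum_r(rt^{-1}+r^{-1}t^{-3/2})=O(1/t)$. Summing over slots completes the proof. ■

### D. Escape From Decoys

*1) Model and Algorithm:* In this subsection $J\ge d+1$, and the policy is plain greedy. At a decoy, the surface $F_a(\Theta)$ crosses itself, and the sample mean of arm $a$ fluctuates around the crossing point. Occasionally a large fluctuation runs along the true sheet. It then outweighs the misleading data from the other arms, and the policy leaves arm $a$.

A strict decoy $(a,\theta_*,\theta')$ is *simple* if two conditions hold.

- $DF_a$ is injective at both points.
- For $x\in\{\theta_*,\theta'\}$ and $y\in\Theta\setminus\{x\}$, the equality $F_k(x)=F_k(y)$ holds only when $k=a$ and $\{x,y\}=\{\theta_*,\theta'\}$.

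By (R3) and (R4), almost every strict decoy of a regular model is simple. Let $P$ and $P'$ be the orthogonal projections onto the ranges of $DF_a(\theta_*)$ and $DF_a(\theta')$. Let $\varphi$ be the largest principal angle between these ranges. Then $\sigma=\sin\varphi$ is the largest eigenvalue of $P-P'$. In a regular model, (R2) gives $\sigma>0$.

*2) Regret Analysis:*

*Theorem 3:* Let $J\ge d+1$.

1. If the model is regular and is real-analytic near $\Theta$, then for every $\theta_*\in\Theta$, the number of mistakes up to time $T$ is almost surely $O(\ln\ln T)$. In particular, $\mathsf{Reg}(T,\theta_*)=o(T)$.
2. In any model, if $(a,\theta_*,\theta')$ is a simple decoy, then
$$\mathsf{Reg}(T,\theta_*)=\frac{T}{(\ln T)^{\sin\varphi+o(1)}} .$$
3. If $J=d+1$ and the model is regular with a decoy, then $\mathsf{BReg}(T)\ge\sqrt T/(\ln T)^{1+o(1)}$.

Until the proof of part 3, constants may also depend on $\theta_*$. For a simple decoy, define
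$$z_n=\frac{S_{a,n}}{\sqrt n},\qquad Q(z)=\frac{\|Pz\|^2-\|P'z\|^2}2,\qquad\Lambda_t=\frac{L_t(\theta_*)-L_t(\theta')}2 .$$
Here $\Lambda_t$ is the log-likelihood ratio of $\theta'$ to $\theta_*$. It does not change when arm $a$ is played.

*Lemma 5:* Let the true parameter be either point of a simple decoy. Suppose that $n=N_a$ is large, $t-n\le n^{1/8}$, and $\max_kY_{k,N_k}\le n^{1/8}$. If $a$ is selected at time $t$, then $\Lambda_t\ge Q(z_n)-1$. If another arm is selected, then $\Lambda_t\le Q(z_n)+1$.

*Proof:* By (5), $\|F_a(\hat\theta_t)-F_a(\theta_*)\|\le Cn^{-7/16}$. By simplicity, $\hat\theta_t$ lies in the ball of radius $n^{-2/5}$ around $\theta_*$ or around $\theta'$. Arm $a$ is selected exactly in the second case.

Let $x$ be either center, and let $\|v\|\le n^{-2/5}$. The term of arm $a$ in $L_t(x+v)$ is $\|z_n-\sqrt n\,DF_a(x)v\|^2+O(n^{-1/5})$. The other terms vary by $O(n^{1/8+1/16-2/5})$ on the ball. The minimizer of the quadratic has norm $O(n^{-7/16})$, so it lies in the ball. The minima of $L_t$ on the two balls are therefore
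$$L_t(\theta_*)-\|Pz_n\|^2+o(1)\qquad\text{and}\qquad L_t(\theta')-\|P'z_n\|^2+o(1).$$
Comparing them proves the lemma. ■

*Proof of Theorem 3:*

*Part 1.* Fix $\theta_*$ and a suboptimal arm $a$ with $\Theta_a\neq\emptyset$. We first find $v$ such that, for all small $\varepsilon>0$,
$$\theta_*+\varepsilon v\in\Theta,\qquad\|F_a(\theta_*+\varepsilon v)-F_a(\theta')\|\ge c\varepsilon\quad\text{for all }\theta'\in\Theta_a. \tag{8}$$

Take a small $\delta<\mathrm{dist}(\theta_*,\Theta_a)/3$. Let $\Sigma$ be the projection onto the first point of
$$Z_a\cap\{\|\theta-\theta_*\|\le\delta,\ \|\theta'-\theta_*\|\ge2\delta,\ \|\theta'\|\le1+\delta\}.$$
This is a compact subanalytic set of dimension at most $2d-J<d$. The tangent cone of a subanalytic set has no larger dimension than the set [22]. So some $v$ pointing into the interior of $\Theta$ lies outside the tangent cone of $\Sigma$ at $\theta_*$. For this $v$, $\mathrm{dist}(\theta_*+\varepsilon v,\Sigma)\ge c\varepsilon$.

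By (R2) and compactness, if $\theta$ is near $\theta_*$, $\theta'\in\Theta_a$, and $\|F_a(\theta)-F_a(\theta')\|$ is small, then $(\theta,\theta')$ lies within $C\|F_a(\theta)-F_a(\theta')\|$ of $Z_a$. This proves (8). Scale $v$ so that $\|DF_a(\theta_*)v\|\le1$.

By (R4) and compactness, each selection of $a$ has at least one of two types:

- Type A: $\|D_a\|\ge c$.
- Type B: $\|D_b\|\ge c$ for all $b\ne a$.

By (5) and the LIL, almost surely for all large $t$, type A implies $N_a\le C\ln\ln t$, and type B implies $t-N_a\le C\ln\ln t$.

Let $\varepsilon_n=\sqrt{2\ln\ln n/n}$ and $\theta_n=\theta_*+\varepsilon_nv$. By the LIL, almost surely there is an infinite sequence of $n$ along which $S_{a,n}/n=\varepsilon_n(DF_a(\theta_*)v+o(1))$. Suppose that a selection of type B occurs when $N_a=n$ belongs to this sequence. By (8), arm $a$ contributes at least $cn\varepsilon_n^2$ to $L_t(\hat\theta_t)-L_t(\theta_n)$. Each other arm contributes at least $cN_b-C\|S_b\|$, which is almost surely bounded below by the strong law. Since $n\varepsilon_n^2\to\infty$, this contradicts the minimality of $\hat\theta_t$ for large $n$.

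Fix one such large $n$. If $N_a$ never exceeds $n$, we are done. Otherwise it passes $n$ through a selection of type A. The bound $N_a\le1+C\ln\ln t$ then holds until the next selection of type B. But this bound is incompatible with $t-N_a\le C\ln\ln t$, so no such selection occurs. The claim on the regret follows by bounded convergence.

*Part 2, upper bound.* We may assume $\sigma>0$. Let $\mathcal E$ be the event that $Y_{k,n}\le\ln^2T$ for all $k$ and all $n\le T$. For large $T$, $\Pr(\mathcal E^c)\le1/T$ by (1).

A suboptimal arm $b\ne a$ is selected only when $\|D_b\|\ge c$. By (5), it is played $O(\ln^2T)$ times on $\mathcal E$.

Suppose that $a$ is selected on $\mathcal E$ when $N_a=n\ge\sqrt T$. By (5), $\hat\theta_t$ is close to $\theta'$. Hence $\|D_b\|\ge c$ for all $b\ne a$, and $t-n=O(\ln^2T)$. Lemma 5 applies. So on $\mathcal E$, more than $T^{3/4}$ plays of $a$ imply
$$\max_t\Lambda_t\ge\max_{\sqrt T\le n\le T^{3/4}}Q(z_n)-1. \tag{9}$$

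Let $R=\lceil\ln T\rceil^4$ and $n_i=\lceil\sqrt T\rceil R^i$. At least $c\ln T/\ln\ln T$ indices $i\ge1$ have $n_i\le T^{3/4}$. We can write
$$z_{n_i}=\sqrt{1-1/R}\;\zeta_i+z_{n_{i-1}}/\sqrt R$$
with independent standard Gaussian vectors $\zeta_i$. On $\mathcal E$ we have $\|z_{n_i}\|\le\ln T$ and $\|z_{n_i}-\zeta_i\|\le C/\ln T$. Hence $|Q(z_{n_i})-Q(\zeta_i)|\le C$.

Diagonalizing $Q$ shows that $\Pr\{Q(\zeta_i)\ge x\}\ge e^{-(1+o(1))x/\sigma}$ as $x\to\infty$. Take $x=(\sigma-\delta)\ln\ln T$ with $0<\delta<\sigma$. The probability that no $Q(\zeta_i)$ reaches $x$ is at most $\exp(-(\ln T)^{c})$, with $c$ depending on $\delta$.

Under $\theta_*$, $e^{\Lambda_t}$ is a martingale of mean one, so $\Pr\{\max_t\Lambda_t\ge x-C\}\le e^{C-x}$. By (9), arm $a$ is played more than $T^{3/4}$ times with probability $O((\ln T)^{-\sigma+\delta})$. This gives the upper bound.

*Part 2, lower bound.* Let the true parameter be $\theta'$. By simplicity, an arm $b\neq a$ is selected only when $\|F_b(\hat\theta_t)-F_b(\theta')\|\ge c$. By (5) and the LIL, $t-N_a=O(\ln\ln t)$ almost surely. So Lemma 5 applies at all large times.

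At such times, $\Lambda_t$ can change only when
$$\Lambda_t\le Q(z_{N_a})+1\le\frac\sigma2\|z_{N_a}\|^2+1\le(\sigma+o(1))\ln\ln t .$$
Each change is at most $C(1+\|\xi_{b,j}\|)$ with $j=O(\ln\ln t)$, which is almost surely $o(\ln\ln t)$. Hence for every $\delta>0$,
$$\Pr\nolimits_{\theta'}\{N_a\ge T/2,\ \Lambda_T\le(\sigma+\delta)\ln\ln T\}\to1 ,$$
where $N_a$ is evaluated at time $T$. Changing measure gives, for large $T$,
$$\Pr\nolimits_{\theta_*}\{N_a\ge T/2\}=\mathbb{E}_{\theta'}\big[e^{-\Lambda_T}\mathbb 1\{N_a\ge T/2\}\big]\ge\tfrac12(\ln T)^{-\sigma-\delta}. \tag{10}$$
Since $a$ is suboptimal at $\theta_*$, the lower bound follows.

*Part 3.* By Lemma 2, a strict decoy exists, and hence a simple one. Near it, $Z_a$ has dimension $d-1$, and its projection onto the first point is an immersion. The image is a hypersurface, almost all of whose points belong to simple decoys.

Fix $\delta>0$. By (10), there are $T_0$ and a subset $H$ of positive $(d-1)$-dimensional measure on which $\Pr_\theta\{N_a\ge T/2\}\ge\frac12(\ln T)^{-1-\delta}$ for all $T\ge T_0$. The $T^{-1/2}$-neighborhood of $H$ has volume at least $cT^{-1/2}$.

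If $\|\theta_*-\theta\|\le T^{-1/2}$, the likelihood ratio of $\theta$ to $\theta_*$ over $T$ slots has $p$th moment at most $e^{Cp^2}$ under $\theta_*$. Hölder's inequality then gives $\Pr_{\theta_*}(E)\ge c_\delta\Pr_\theta(E)^{1+\delta}$ for every event $E$ of those slots. Thus $\mathsf{BReg}(T)\ge c_\delta\sqrt T(\ln T)^{-(1+\delta)^2}$, and $\delta$ is arbitrary. ■

### E. Optimal Bayesian Regret

*1) Model and Algorithm:* Greedy play can be far from optimal when $J\le d+1$. The following policy explores through pairwise tests. Let
$$L_{ab}=\min_{\theta\in\Theta:\ g_{ab}(\theta)\le0}\Big(N_a\|\bar X_a-F_a(\theta)\|^2+N_b\|\bar X_b-F_b(\theta)\|^2\Big),$$
with $\min\emptyset=\infty$. A large value is evidence that $b$ is worse than $a$.

> **Algorithm 2: The pairwise-test policy.** In round 1, play each arm once. At the start of round $s\ge2$, mark arm $b$ as skipped if
> $$L_{ab}>66\ln\frac{s}{\min\{N_a,N_b\}}\quad\text{for some }a\ne b .$$
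> Then play every unskipped arm once.

A round may be empty, in which case it uses no slot. The thresholds grow with $s$, so play always resumes.

*2) Regret Analysis:*

*Theorem 4:* In a regular nontrivial model, the least Bayesian regret over all policies has order $\ln^2T$ if $J<d$, and order $\ln T$ if $J\ge d$. Algorithm 2 attains the second rate.

The key fact is that, for $J\ge d$, few parameters near a tie can be confused with parameters just across it. Let $E_{ab}(\varepsilon,\delta)$ be the set of $\theta\in\Theta$ for which some $\theta'\in\Theta$ satisfies
$$g_{ab}(\theta')\le0<g_{ab}(\theta),\qquad g_{ab}(\theta)-g_{ab}(\theta')\le\varepsilon,\qquad\|F_a(\theta)-F_a(\theta')\|\le\delta\varepsilon .$$

*Lemma 6:* In a regular model with $J\ge d$, for $\varepsilon>0$ and $0<\delta\le1$,
$$\int_{E_{ab}(\varepsilon,\delta)}g_{ab}\,d\theta\le C\big(\varepsilon^2\sqrt\delta+\min\{1,\varepsilon^{5/2}\}\big).$$

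*Proof:* We may assume $\varepsilon\le1$. Points with $g_{ab}(\theta)\le\sqrt\delta\,\varepsilon$ contribute $O(\delta\varepsilon^2)$. For the others, write $\theta'=\theta+hu$ with $h>0$. Then $h\ge c\sqrt\delta\,\varepsilon$, so $\|\partial F_a(\theta,u,h)\|\le C\sqrt\delta$. Put $\eta=\sqrt\delta+\sqrt\varepsilon$.

If $h\le\sqrt\varepsilon$, then $\|\partial F_a(\theta,u',0)\|\le C\eta$ for a set of $u'$ of measure at least $c\eta^{d-1}$. By Lemma 1 on $M_0$, such $\theta$ have volume at most $C\varepsilon\eta^J/\eta^{d-1}$.

If $h>\sqrt\varepsilon$, then $|\partial g_{ab}(\theta,u,h)|\le\sqrt\varepsilon$. So $\|(\partial F_a,\partial g_{ab})(\theta,u',h')\|\le C\eta$ for a set of $(u',h')$ of measure at least $c\eta^d$. By Lemma 1 on $M$, such $\theta$ have volume at most $C\varepsilon\eta^{J+1}/\eta^d$.

Both volumes are $O(\varepsilon\eta)$, and $g_{ab}\le\varepsilon$ on the set. ■

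*Proof of Theorem 4:*

*Lower bounds.* Use coordinates near the point of Lemma 3 that include $g_{ab}$, and also $F_a$ if $J<d$. Pair each $\theta$ having $g_{ab}(\theta)=\Delta>0$ with the point $\theta'$ obtained by reversing that coordinate. In a small neighborhood, $\|\theta-\theta'\|\le C\Delta$, and every mistake at either point costs at least $\Delta$.

Apply (2) to the events $\{I_t\ne a\}$ for $t\le\Delta^{-2}$. For $\Delta\ge T^{-1/2}$, the regrets at $\theta$ and $\theta'$ then sum to at least $c/\Delta$. Integration gives $\mathsf{BReg}(T)\ge c\ln T$.

If $J<d$, then $F_a(\theta)=F_a(\theta')$. Let $x=\mathbb{E}_\theta[T-N_a]$. By (2), applied to $\{N_a\le T/2\}$, the two regrets sum to at least
$$\max\Big\{\Delta x,\ \frac{\Delta T}4e^{-C\Delta^2x}\Big\}.$$
For $\Delta\ge T^{-1/4}$, this is at least $c\ln T/\Delta$. Integration gives $\mathsf{BReg}(T)\ge c\ln^2T$.

*Upper bound for $J<d$.* Under UCB on the scalar rewards, an arm with gap $\Delta$ costs $O(\min\{T\Delta,\ln T/\Delta\})$ [24, Ch. 7–8]. By Lemma 1, this integrates to $O(\ln^2T)$.

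*Upper bound for $J\ge d$.* For $n\ge1$, define
$$W_n=\max_k\sup_{j\ge1}\big(Y_{k,j}-|\ln(j/n)|\big)_+,\qquad V_n=3e^{W_n/32}.$$
Apply (1) on each range $n2^i\le j\le n2^{i+1}$, $i\in\mathbb Z$, and sum. This gives $\Pr\{W_n>x\}\le Ce^{-x/8}$. Hence $\Pr\{V_n>v\}\le Cv^{-4}$, uniformly in $n$ and $\theta_*$.

Let $a$ be optimal and $b$ suboptimal at $\theta_*$. Suppose that play number $n+1$ of arm $b$ occurs within the horizon, in round $s$. Put $\lambda=s/n>1$. We claim that at the start of this round,
$$N_a\ge n\sqrt\lambda/V_n. \tag{11}$$

If $a$ was never skipped in rounds $\lceil s/2\rceil,\dots,s-1$, then $N_a\ge s/3$, and (11) holds. Otherwise it was skipped in such a round $s'$ because of some arm $k$. Let $j$ be the smaller of their two counts at that time. Since $\theta_*$ is feasible in the definition of $L_{ka}$,
$$66\ln(s'/j)<Y_{a,N_a}+Y_{k,N_k}\le2W_n+2\ln(s'/j)+2\ln(2\lambda).$$
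Hence $j\ge(s/2)e^{-W_n/32}(2\lambda)^{-1/32}$, which again gives (11).

By (11), $1/V_n\le N_a/n\le\lambda$ and $\lambda\le(V_nT)^2$. Arm $b$ is not skipped in round $s$, so $L_{ab}\le66\ln(\lambda V_n)$. Also $Y_{a,N_a}+Y_{b,n}\le C\ln(\lambda V_n)$. The minimizer $\theta'$ in $L_{ab}$ therefore satisfies $g_{ab}(\theta')\le0$ and
$$N_a\|D_a(\theta')\|^2+n\|D_b(\theta')\|^2\le C\ln(\lambda V_n)\le CV_n\ln(e\lambda).$$

Let $v$ be the power of two with $v/2<V_n\le v$. Let $i\ge0$ satisfy $2^i\le\ln(e\lambda)<2^{i+1}$. Since $g_{ab}(\theta_*)-g_{ab}(\theta')\le\|D_a(\theta')\|+\|D_b(\theta')\|$, the last display and (11) give
$$\theta_*\in E_{ab}(\varepsilon,\delta_i),\qquad\varepsilon=Cv\sqrt{2^i/n},\qquad\delta_i=e^{-(2^i-1)/4},\qquad2^i\le\ln(ev^2T^2).$$
For given $n,v,i$, this set is not random. Summing over these indices and using Lemma 6,
$$\begin{aligned}\mathsf{BReg}(T)&\le C+C\sum_vv^{-4}\sum_i\sum_{n\le T}\Big(\frac{v^22^i\sqrt{\delta_i}}n+\min\Big\{1,\Big(\frac{v^22^i}n\Big)^{5/4}\Big\}\Big)\\&\le C+C\sum_vv^{-2}\sum_i2^i\big(\sqrt{\delta_i}\ln T+1\big).\end{aligned}$$
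Finally, $\sum_i2^i\sqrt{\delta_i}\le C$, and $\sum_i2^i\le2\ln(ev^2T^2)$ over the allowed range. So $\mathsf{BReg}(T)=O(\ln T)$. ■

### F. Switching Costs

As in [1], playing in blocks controls the number of arm changes.

*Corollary 1:* Let the model be regular, with $J\ge d+1$ or with no decoy. Then the block greedy policy makes finitely many switches in expectation over an infinite horizon, averaged over the prior. A fixed switching cost therefore adds only $O(1)$ to its Bayesian regret.

*Proof:* The best arm is unique at almost every $\theta_*$. After the first update, a switch therefore requires a mistake at the current or the previous update. Integrating (6), or summing (7) over $r$, shows that a mistake at time $t$ has probability $O(t^{-1/2})$ under the prior. This is summable over $t=K2^i$. ■

## IV. Application to Cellular Coverage Optimization

### A. Choosing the Number of Reports

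The coverage model of [1] has two unknowns, the target radius and the received macrocell power. Its objective sums terms from many measurement locations, which are reported as two totals. Thus $J=d=2$. This is the one case in which almost-everywhere success of greedy play depends on the shape of the sub-rewards, so a condition such as the single-intersection assumption of [1] cannot simply be deleted.

An operator can raise $J$ without changing the objective, by splitting the locations into more groups and reporting one total per group. If the resulting model is regular, the consequences for two unknowns are as follows.

- With three reports, greedy play has bounded regret in almost every deployment.
- With four reports, its Bayesian regret has the optimal order, even with switching costs.
- With five reports, its regret is bounded in every deployment.

We have not verified regularity for any particular propagation formula. Theorem 1 guarantees it after almost every quadratic correction, however small.

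### B. An Explicit Example

Take $d=1$, $J=2$, $\alpha=(1,1)/\sqrt2$, and
$$F_1(\theta)=\big(\theta^2,\ \theta^3-\theta/4\big),\qquad F_2(\theta)=(\theta,\theta).$$
The triple $(1,\tfrac12,-\tfrac12)$ is a simple decoy. The tangent vectors of $F_1$ at its two points are $(\pm1,\tfrac12)$, so $\sin\varphi=4/5$. Theorem 3 gives
$$\mathsf{Reg}\big(T,\tfrac12\big)=T/(\ln T)^{4/5+o(1)}.$$
At every $\theta_*\ne\pm\tfrac12$, the proof of Theorem 2(3) gives bounded regret. If only the total reward is reported, then $\mu_1'(-\tfrac12)\ne0$, and the proof of Theorem 2(2) gives linear regret on a whole interval around $\tfrac12$.

## V. Conclusion

In almost every smooth global bandit, enough sub-rewards can replace both monotonicity and exploration. With $d$ sub-rewards, logarithmic Bayesian regret becomes achievable. With $d+1$, greedy play has bounded regret almost everywhere, and it escapes typical decoys at a rate set by an angle. With $d+2$, its Bayesian regret has the optimal order. With $2d+1$, decoys disappear.

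The results concern finitely many arms and Gaussian noise. Their constants depend on the model and can be large near models that are not regular. For $J=d+1$ with a decoy, our bounds on the Bayesian regret of greedy play differ by a factor $(\ln T)^{1+o(1)}$, and the exact logarithmic factor remains open.
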